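\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{myDef}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{myremark}{\textbf{Remark}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pick}{pick}

\begin{document}

\title{Attack-Independent Resilient Consensus\\
Through a Public Random Seed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Resilient consensus algorithms keep the agreed value within the range of
the regular agents' initial values, but they let malicious agents move it
inside that range. Wang and Ishii asked whether this influence can be
removed. We study the question for synchronous networks whose initial
values take $M$ levels. Deterministic protocols cannot remove it. We
therefore supply a random seed, independent of the initial values but
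disclosed to the attacker in advance, and require that with probability
at least $1-\eps$, where $\eps\le 1/4$, all attacks lead to exactly the
attack-free value. If each regular agent has at most $F$ malicious
neighbors, the least $r$ for which this is possible on every $r$-robust
graph is $\Theta(F2^{\log^*M}/\eps)$. The protocol is anonymous and knows
only a bound on the size of the graph, while the lower bound covers all
protocols. If there are at most $F$ malicious agents in total and the
graph is known, the least $r$ lies between the orders $F\log^*M/\eps$ and
$F(\log^*M)^2/\eps$. The two standard adversary models are thus separated
by an unbounded factor.
\end{abstract}

\section{Introduction}

Networks of sensors, robots and processors often have to agree on a
number while some of their members are controlled by an attacker. The
standard remedy is the family of mean subsequence reduced (MSR)
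algorithms, in which each agent discards the most extreme values that it
hears before averaging. These algorithms succeed on sufficiently robust
graphs \cite{LeBlanc,Vaidya}. Wang and Ishii \cite{WangIshii} showed that
they remain effective when the agents transmit only at triggering events;
see also \cite{YuanIshii}.

The usual guarantee on the agreed value is that it lies between the
smallest and the largest regular initial value. Inside this range, the
attacker can in general steer it. Wang and Ishii close their paper by
asking for algorithms whose consensus value depends on the regular
agents' initial values alone, with no influence from the adversaries.
This paper determines how much robustness that goal requires.

No deterministic protocol can meet it. A malicious agent may follow the
protocol from a false initial value, and if no single initial value could
affect the result, the all-zero and all-one initial states would give the
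same result. We therefore let the agents share a random seed. The seed is
not secret. The attacker sees the seed, the graph and all initial values,
and only then chooses its nodes and their behavior. We ask that, except
with probability $\eps$, every such choice yields the value that would be
reached without an attack. The obvious uses of a seed fail: the attacker
can corrupt a randomly chosen leader, and it can shift a randomly chosen
order statistic.

Let the initial values take $M$ levels and let $0<\eps\le1/4$. Denote by
$r_{\rm loc}$ the least $r$ such that the goal is attainable on every
$r$-robust graph when each regular node has at most $F$ malicious
neighbors (the $F$-local model). Our main result is
\begin{equation}\label{eq:loc}
 r_{\rm loc}=\Theta\big(F\,2^{\log^*M}/\eps\big),
\end{equation}
with absolute constants, where $\log^*$ is the iterated logarithm. The
protocol uses no identifiers and no information on the graph beyond a
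bound on its size. The lower bound holds even if the graph is known and
messages are unlimited. For at most $F$ malicious nodes in total (the
$F$-total model of \cite{WangIshii}), the same protocol applies. With
knowledge of the graph one can do better, and the corresponding threshold
satisfies
\begin{equation}\label{eq:tot}
 \Omega\big(F\log^*M/\eps\big)\le r_{\rm tot}
 \le O\big(F(\log^*M)^2/\eps\big).
\end{equation}
For ordinary resilient consensus, both thresholds lie between $F+1$ and
$2F+1$. Here their ratio is unbounded. The dependence on $M$ is mild,
since $\log^*M\le5$ for $M\le2^{65536}$, but it cannot be dropped. For
unrestricted real initial values, no graph allows any $\eps<1$.

The difficulty is that a node of an unknown graph has no trustworthy list
of initial values to work on. We show that every robust graph has
intrinsic order statistics. They form a sequence of nested intervals,
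which the nodes can compute and which no attack can shift by more than
one position. The task then becomes the choice of a point from such a
sequence in a way that ignores the shifts. Conversely, we construct a
robust graph on which an $F$-local attacker can realize these shifts
against any protocol. These two reductions are the core of the paper.

Several lines of earlier work are related. Median validity \cite{Stolz}
confines the agreed value to a window of ranks, within which the attacker
may still choose. Observer-based methods \cite{Sundaram} recover initial
values on a known graph, but cannot recognize a false one. Attack-free
behavior can be recovered when only links are attacked and all agents are
honest \cite{Lee}. Random rounding has been used to make a number
insensitive to individual bidders \cite{Goldberg} and to resampling of
the data \cite{Impagliazzo}.

Technically, the closest work is on differentially private selection of
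an interior point, and we borrow from it. The recursion from values to
heights in a binary tree comes from \cite{Beimel,Bun}, and
Lemma~\ref{lem:multi} adapts the TreeLog algorithm of \cite{Kaplan}.
Cohen et al.\ \cite{Cohen} proved that private quasi-concave optimization
has error $\tilde\Theta(2^{\log^*M})$, whereas a private interior point
needs $\tilde\Theta(\log^*M)$ samples. Lemmas~\ref{lem:double}
and~\ref{lem:sep} are versions of the lower-bound constructions in
\cite{Cohen} and \cite{Bun}. Those works involve no network, and they
compare output distributions under secret randomness. We need equal
outputs under all attacks at once, so we prove the versions that we use.
The two phases of our first protocol are a thresholded form of the MinMax
scheme of \cite{CharronBost}, and Theorem~\ref{thm:4} extends a counting
argument of \cite{Mirzakhani}.

Section~\ref{S:2} formulates the problem. Sections~\ref{S:3}
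and~\ref{S:4} treat the $F$-local and $F$-total models, each with a
protocol and a lower bound. Section~\ref{S:5} works out an example, and
Section~\ref{S:6} concludes.

\section{Attack-independent consensus problem}\label{S:2}

Throughout, $F\ge1$ and $M\ge2$ are integers and $[M]=\{0,\dots,M-1\}$.
Let $T_0=1$ and $T_{j+1}=2^{T_j}$. We write $L=\log^*M$ for the least $j$
with $M\le T_j$.

\subsection{Preliminaries on graphs}

Let $\mc G=(\mc V,\mc E)$ be a directed graph with $n$ nodes and no
self-loops. The neighbors of node $i$ are the nodes that it hears,
$\mc N_i=\{j:(j,i)\in\mc E\}$. We use the robustness notion of
\cite{LeBlanc} in the following equivalent form.

\begin{myDef}\rm
A nonempty set $\mc U\subseteq\mc V$ is \emph{$\theta$-closed} if each of
its nodes has fewer than $\theta$ neighbors outside $\mc U$. The graph is
\emph{$r$-robust} ($r<n$) if any two $r$-closed sets intersect.
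\end{myDef}

A $\theta$-closed set is $\theta'$-closed for all $\theta'\ge\theta$. If
the graph is $r$-robust with $r\ge2$, then $|\mc N_i|\ge r$ for all $i$,
since otherwise $\{i\}$ and its complement are both $r$-closed. The
complete graph on $2r$ nodes is $r$-robust.

\subsection{Protocols with a public seed}

Time $k=0,1,\dots$ is synchronous. Node $i$ has a real state $x_i(k)$,
and the initial vector $x=x(0)$ belongs to $[M]^n$. All nodes are given
the same seed $\omega$, drawn independently of $x$. In each step a node
may broadcast a message, which is received on all its outgoing edges. A
\emph{protocol} specifies the messages and states of each node as
functions of its initial value, the messages received so far on each
incoming edge, and $\omega$. All randomness is part of $\omega$, and the
events considered below are assumed measurable. In the lower bounds,
these functions may also depend on the graph and on the node.

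\subsection{Adversary model and resilient consensus}

The nodes are divided into a set $\mc A$ of malicious nodes, possibly
empty, and a nonempty set $\mc R$ of regular nodes. Regular nodes follow
the protocol. Malicious nodes broadcast arbitrary messages at arbitrary
times.

\begin{myDef}\rm
The set $\mc A$ is \emph{$F$-total} if $|\mc A|\le F$, and
\emph{$F$-local} if $|\mc N_i\cap\mc A|\le F$ for all $i\in\mc R$. In
either model, an \emph{attack} consists of an admissible set $\mc A$ and
the messages of its nodes.
\end{myDef}

\begin{myDef}\rm
A protocol reaches \emph{resilient consensus} if for every $x$, $\omega$
and attack the following hold.
\begin{enumerate}
\item Safety: the regular states remain in the real interval
 $\mc S=[\min_{i\in\mc R}x_i(0),\max_{i\in\mc R}x_i(0)]$.
\item Consensus: the regular states converge to a common limit, called
 the consensus value.
\end{enumerate}
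\end{myDef}

\begin{myDef}\rm
For such a protocol, let $\mc O(x,\omega)$ be the set of consensus values
produced by all attacks. The protocol is \emph{$\eps$-independent} if
\[
 \Pr\big[\,|\mc O(x,\omega)|>1\,\big]\le\eps
 \quad\text{for every }x\in[M]^n .
\]
\end{myDef}

Let $g_\omega(x)$ be the consensus value when $\mc A=\emptyset$. If $x'$
differs from $x$ only on an admissible set, then
$g_\omega(x')\in\mc O(x,\omega)$, because the nodes of that set can run
the protocol from $x'$. Thus, when $|\mc O(x,\omega)|=1$, the value is
unaffected by the choice of the malicious nodes, by their initial values,
and by their messages.

The thresholds $r_{\rm loc}$ and $r_{\rm tot}$ are the least $r$ such
that every $r$-robust graph has an $\eps$-independent protocol in the
respective model. Both exceed $F$. Indeed, split the complete graph on
$2F$ nodes into halves starting from $0$ and from $1$. Either half may be
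malicious and yet follow the protocol, so safety prevents consensus.

Our protocols end with the MSR iteration. In each step, a node discards
the $F$ largest neighbor values above its own and the $F$ smallest below
its own (all of them if there are fewer), and averages the remaining
values together with its own.

\begin{lemma}[\cite{LeBlanc}]\label{lem:msr}\rm
On a $(2F+1)$-robust graph with an $F$-local set of malicious nodes, the
MSR iteration keeps the regular states within their initial range and
drives them to a common limit.
\end{lemma}

We run it in the event-based form of \cite{WangIshii} with threshold
zero: a node transmits once, and afterwards only when its state changes.
If the regular states start equal, they never change.

\section{Protocol for the $F$-local model}\label{S:3}

\subsection{Selecting a point from nested intervals}

From here on, intervals other than $\mc S$ are nonempty sets of
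consecutive integers. A \emph{chain} of length $K$ is a sequence of
intervals $I_1\supseteq\dots\supseteq I_K$. It \emph{interlaces} a
reference sequence of intervals $H_0\supseteq\dots\supseteq H_K$ if
\[
 H_s\subseteq I_s\subseteq H_{s-1},\qquad s=1,\dots,K .
\]
A \emph{block} of height $e\ge0$ is an interval
$[l2^e,(l+1)2^e-1]$ with an integer $l\ge0$. Its \emph{center} is the
least element of its upper half, or its only element if $e=0$. Let $e(J)$
be the least height of a block containing the interval $J$. For a block
$D$ with center $p$, put
\[
 \pick(D,J)=\begin{cases}
  p&\text{if }p\in J,\\
  \min D&\text{if }\max J<p,\\
  \max D&\text{if }\min J>p.\end{cases}
\]

\begin{lemma}\label{lem:pick}\rm
Fix a block $D$ and a reference $H$, and let $\tau$ be uniform on
$\{1,\dots,t\}$, where $t\le K$.
\begin{enumerate}
\item If $D$ meets $J$ and has height at most $e(J)$, then
 $\pick(D,J)\in J$.
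\item With probability at least $1-1/t$, the value $\pick(D,I_\tau)$ is
 the same for all chains $I$ interlacing $H$.
\item If $H_0\subseteq[N]$, then with probability at least $1-(N-1)/t$,
 the value $\min I_\tau$ is the same for all these chains.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Suppose $\max J<p$. Since $J$ meets $D$, the height of $D$ is
positive. If $\min D\notin J$, then $J$ lies in the lower half of $D$,
contrary to the assumption on $e(J)$. The case $\min J>p$ is symmetric.

2) If $p\in H_\tau$, then $p$ belongs to every $I_\tau$. If
$p\notin H_{\tau-1}$, then all $I_\tau$ lie on the same side of $p$. At
most one $\tau$ has $p\in H_{\tau-1}\setminus H_\tau$.

3) At most $N-1$ indices have $\min H_{\tau-1}<\min H_\tau$.
\end{proof}

\begin{lemma}\label{lem:chain}\rm
For $0<\eps<1$, there are $K\le24\cdot2^L/\eps$ and a random map $\phi$
on the chains of length $K$ in $[M]$ with the following properties. It
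always satisfies $\phi(I)\in I_1$. For every reference $H$ in $[M]$, with
probability at least $1-\eps$, it is constant on the chains interlacing
$H$.
\end{lemma}

\begin{proof}
Let $t=\lceil3/\eps\rceil\le4/\eps$, $t_j=\lceil(3/2)^jt\rceil$,
$K_0=2t$ and $K_j=t_j+2K_{j-1}$. We define maps $\phi_j$ on the chains of
length $K_j$ in $[T_j+2]$. Say that $\phi_j$ fails for $H$ if it is not
constant on the chains interlacing $H$.

Let $\phi_0(I)=\min I_\tau$, with $\tau$ uniform on $\{1,\dots,2t\}$. By
Lemma~\ref{lem:pick}, it fails with probability at most $1/t$.

For $j\ge1$, write $K=K_j$ and $K'=K_{j-1}$. From $I$ form the chain of
heights
\[
 I'_s=\big[e(I_{K+1-s}),\,e(I_{t_j+s})\big],\qquad s=1,\dots,K' .
\]
Since $T_j+2\le2T_j=2^{T_{j-1}+1}$, this chain lies in $[T_{j-1}+2]$.
Let $h=\phi_{j-1}(I')$, so that $e(I_K)\le h\le e(I_{t_j+1})$. Let $D$ be
the block of height $h$ containing $I_K$, and set
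\[
 \phi_j(I)=\pick(D,I_\tau)
\]
with a new independent $\tau$, uniform on $\{1,\dots,t_j\}$. By
Lemma~\ref{lem:pick}, $\phi_j(I)\in I_\tau\subseteq I_1$.

If $I$ interlaces $H$, then $e(H_s)\le e(I_s)\le e(H_{s-1})$. Hence $I'$
interlaces
\[
 H'_s=\big[e(H_{K-s}),\,e(H_{t_j+s})\big],\qquad s=0,\dots,K' .
\]
Unless $\phi_{j-1}$ fails for $H'$, the height $h$ is the same for all
such $I$. So is $D$, which is the block of height $h$ containing $H_K$.
By Lemma~\ref{lem:pick}, step $j$ adds at most $1/t_j$ to the failure
probability.

Take $\phi=\phi_L$. It fails with probability at most
$\sum_{j\ge0}(2/3)^j/t=3/t\le\eps$. Its length is
\[
 K_L=2^L\Big(2t+\sum_{j=1}^L2^{-j}t_j\Big)\le2^L(5t+1)
 \le\frac{24\cdot2^L}{\eps}. \qedhere
\]
\end{proof}

\subsection{Protocol 1}

The nodes know $F$, $M$, $\eps$ and a bound $\bar n\ge n$. The seed
determines the map $\phi$ of Lemma~\ref{lem:chain}. For $s=1,\dots,K$,
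let
\[
 \theta_s=(2s-1)F+1 .
\]
Node $i$ keeps variables $\alpha_{is}$ and $\beta_{is}$, all initialized
to $x_i(0)$. It broadcasts them at time $0$ and whenever one of them
changes. We write $\hat\alpha_{js}$ and $\hat\beta_{js}$ for the values
last received from $j\in\mc N_i$. A missing value, or one outside $[M]$,
is read as $0$. The protocol has four steps.

\begin{enumerate}
\item \emph{(Expansion)} At times $0\le k<\bar n$, node $i$ sets, for
every $s$,
\begin{align*}
 \alpha_{is}&\leftarrow\min\{\alpha_{is},\
   \theta_s\text{th smallest }\hat\alpha_{js}\},\\
 \beta_{is}&\leftarrow\max\{\beta_{is},\
   \theta_s\text{th largest }\hat\beta_{js}\}.
\end{align*}
\item \emph{(Contraction)} At times $\bar n\le k<2\bar n$, it sets
\begin{align*}
 \alpha_{is}&\leftarrow\max\{\alpha_{is},\
   (F+1)\text{th largest }\hat\alpha_{js}\},\\
 \beta_{is}&\leftarrow\min\{\beta_{is},\
   (F+1)\text{th smallest }\hat\beta_{js}\}.
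\end{align*}
\item \emph{(Selection)} Its state, constant so far, becomes
$x_i(2\bar n)=\phi(I^i)$, where $I^i_s=[\alpha_{is},\beta_{is}]$.
\item \emph{(MSR update)} From then on, it runs the event-based MSR
iteration.
\end{enumerate}

\begin{theorem}\label{thm:1}\rm
Let $0<\eps<1$, and let the graph be $r$-robust with at most $\bar n$
nodes and
\[
 r\ge50\,F\,2^{\log^*M}/\eps .
\]
Under the $F$-local model, Protocol~1 reaches resilient consensus and is
$\eps$-independent. Moreover, for each $x$, with probability at least
$1-\eps$ the following holds for all attacks: the regular nodes agree
exactly at time $2\bar n$ and never transmit after that time.
\end{theorem}

\begin{proof}
We use only that $r\ge2FK+1$. For $1\le\theta\le r$, define
\[
 a_\theta=\max_{\mc U}\min_{i\in\mc U}x_i(0),\qquad
 b_\theta=\min_{\mc U}\max_{i\in\mc U}x_i(0),
\]
where $\mc U$ ranges over the $\theta$-closed sets. The set $\mc V$ is
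one of them, and any two of them intersect. Hence $a_\theta\le b_\theta$.
Moreover, $a_\theta$ is nondecreasing and $b_\theta$ is nonincreasing in
$\theta$. Thus
\begin{equation}\label{eq:H}
 H_s=[a_{2Fs+1},\,b_{2Fs+1}],\qquad s=0,\dots,K,
\end{equation}
is a reference sequence. It depends only on $\mc G$ and $x$.

Fix an attack and an index $s$, and write $\theta=\theta_s$ and
$\alpha_i=\alpha_{is}$. Among any $F+1$ neighbors of a regular node, one
is regular. Since $\theta\ge F+1$, the range of the regular values
$\alpha_i$ never grows, and so it stays in $\mc S$. We show that at time
$2\bar n$,
\begin{equation}\label{eq:sandwich}
 a_{\theta-F}\le\alpha_i\le a_{\theta+F}\qquad\text{for all }i\in\mc R .
\end{equation}

For the upper bound, consider during the expansion the set of regular
nodes with $\alpha_i>a_{\theta+F}$. No node enters this set, and its
members have initial values above $a_{\theta+F}$. By the definition of
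$a_{\theta+F}$, it is not $(\theta+F)$-closed. As long as it is nonempty,
one of its nodes therefore has at least $\theta+F$ neighbors outside it.
At least $\theta$ of them are regular and hold values at most
$a_{\theta+F}$, so this node leaves the set at the next update. The set
is empty at time $\bar n$, and it remains empty because the range does
not grow.

For the lower bound, let $v=a_{\theta-F}$, and take a
$(\theta-F)$-closed set $\mc U$ whose initial values are all at least
$v$. The set $\mc R$ is $(F+1)$-closed, so $\mc U\cap\mc R$ is nonempty
by robustness. It is $\theta$-closed. By induction on time, each of its
nodes sees fewer than $\theta$ values below $v$ during the expansion, and
so keeps $\alpha_i\ge v$.

During the contraction, no $\alpha_i$ decreases. The set of regular nodes
with $\alpha_i<v$ is disjoint from the $r$-closed set $\mc U\cap\mc R$.
As long as it is nonempty, one of its nodes has at least $r\ge2F+1$
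neighbors outside it. At least $F+1$ of them are regular and hold values
at least $v$, so this node leaves the set. After $\bar n$ updates the set
is empty, which proves \eqref{eq:sandwich}.

The same argument with the order reversed applies to $\beta_{is}$. Since
$\theta_s-F=2F(s-1)+1$ and $\theta_s+F=2Fs+1$, we obtain
\[
 H_s\subseteq I^i_s\subseteq H_{s-1}\cap\mc S
\]
for every regular $i$, every $s$ and every attack. In particular, $I^i$
is a chain and $x_i(2\bar n)\in\mc S$. Lemma~\ref{lem:msr} now gives
resilient consensus for every seed.

With probability at least $1-\eps$, the map $\phi$ is constant on the
chains interlacing $H$. In that case all regular nodes select one and the
same value under all attacks. The MSR iteration leaves it unchanged and
triggers no further event.
\end{proof}

On a complete graph, $a_\theta$ and $b_\theta$ are the $\theta$th
smallest and largest initial values. The sequence \eqref{eq:H} is their
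extension to robust graphs. Since every $F$-total set is $F$-local,
Theorem~\ref{thm:1} also holds in the $F$-total model.

\subsection{Necessary robustness}

We next show that no protocol improves on Theorem~\ref{thm:1} by more
than a constant factor.

\begin{theorem}\label{thm:2}\rm
For all $F$, $M$ and $r\ge F$, there is an $r$-robust graph with the
following property. If it has an $\eps$-independent protocol under the
$F$-local model with $0<\eps\le1/4$, then
\[
 r\ge\frac{F\,2^{\log^*M}}{900\,\eps}.
\]
\end{theorem}

Together with Theorem~\ref{thm:1} and $r_{\rm loc}>F$, this proves
\eqref{eq:loc}. We begin with a lemma that does not involve graphs. Call
two nondecreasing sequences $y,y'$ of length $K$ \emph{adjacent} if
$y_s\le y'_{s+1}$ and $y'_s\le y_{s+1}$ for all $s<K$.

\begin{lemma}\label{lem:double}\rm
Let $j=\max\{0,L-4\}$ and $K=2^j\kappa$ for an integer $\kappa\ge1$. Let
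$\psi$ be an integer-valued random map on the nondecreasing sequences of
length $K$ in $[M]$. Suppose that always $y_1\le\psi(y)\le y_K$, and that
\begin{equation}\label{eq:adj}
 \Pr[\psi(y)\ne\psi(y')]\le\eps\quad\text{for all adjacent }y,y' .
\end{equation}
Then $\kappa\eps\ge1/2$.
\end{lemma}

\begin{proof}
Let $B_i=2^{i+3}$, $N_0=2$ and $N_{i+1}=B_i^{N_i-1}$. By induction,
$(i+3)N_i\le T_{i+3}$, because
$(i+4)N_{i+1}\le B_iN_{i+1}=2^{(i+3)N_i}$. Since $T_{L-1}<M$, it follows
that $N_j\le M$.

For $i=j,\dots,0$ we construct a random map $\psi_i$ from the
nondecreasing sequences of length $2^i\kappa$ in $[N_i]$ to $[N_i]$. It
will satisfy \eqref{eq:adj}, and on each sequence it will miss the range
of that sequence with probability at most $\sum_{l=i}^{j-1}1/B_l$. Let
$\psi_j$ be the restriction of $\psi$.

Given $\psi_{i+1}$, write the elements of $[N_{i+1}]$ with $N_i-1$ digits
in base $B_i$. Draw $w\in[N_{i+1}]$ uniformly and independently. For
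$z\in[N_i]$, let $[\ell(z),u(z)]$ be the interval of numbers whose first
$z$ digits agree with those of $w$. To a nondecreasing sequence
$z_1,\dots,z_p$, where $p=2^i\kappa$, associate
\[
 y=\big(\ell(z_1),\dots,\ell(z_p),\,u(z_p),\dots,u(z_1)\big).
\]
Define $\psi_i(z_1,\dots,z_p)$ as the number of leading digits shared by
$\psi_{i+1}(y)$ and $w$.

The function $\ell$ is nondecreasing, $u$ is nonincreasing, and
$\ell\le w\le u$. Hence $y$ is nondecreasing, and adjacent sequences are
sent to adjacent sequences. This gives \eqref{eq:adj}. If
$\psi_{i+1}(y)$ is in the range of $y$, the output is at least $z_1$.
Since $y$ depends only on the first $z_p$ digits of $w$, the output
exceeds $z_p$ with probability at most $1/B_i$. This completes the
construction.

As $\sum_l1/B_l\le1/4$, the map $\psi_0$ takes different values on the
all-zero and all-one sequences with probability at least $1/2$. These two
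are joined by $\kappa$ adjacent steps, each changing the last zero to a
one. Hence $\kappa\eps\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Let $t=\lceil r/F\rceil$ and $m=3t$. With $j$ as in
Lemma~\ref{lem:double}, let $\kappa=\lceil(2m+1)/2^j\rceil$ and
$K=2^j\kappa\ge2m+1$. Let $\Lambda$ be the set of unordered pairs of
distinct adjacent sequences of length $K$ in $[M]$. The zero-one
sequences alone give $|\Lambda|\ge K>m$.

(The graph)
For each $m$-element set $C\subset\Lambda$, take a complete graph
$\mc K_C$. Its nodes are divided into groups $\mc K_{C,w}$ of $2r$ nodes,
one for each $w\in\Lambda\setminus C$. Write $C+w-u$ for
$(C\cup\{w\})\setminus\{u\}$. For each $C$, each $w\notin C$ and each
$u\in C$, add a set $\mc B_{C,w,u}$ of $F$ new nodes, called relays. Each
of them hears all nodes of $\mc K_{C+w-u}$ and is heard by all nodes of
$\mc K_{C,w}$. There are no other edges. We give \emph{type} $C$ to the
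nodes of $\mc K_C$ and to the relays that hear $\mc K_C$.

(Robustness)
Say that an $r$-closed set $\mc U$ \emph{holds} $C$ if it omits fewer
than $r$ nodes of $\mc K_C$. If $\mc U$ contains a node of type $C$, then
it holds $C$. In particular, it holds some $C$.

Suppose that $\mc U$ holds $C$, and let $w\notin C$. Then $\mc U$
contains a node of $\mc K_{C,w}$. This node has fewer than $r\le tF$
neighbors outside $\mc U$, so fewer than $t$ of the sets $\mc B_{C,w,u}$
are disjoint from $\mc U$. Therefore $\mc U$ holds $C+w-u$ for all
$u\in C$ with fewer than $t$ exceptions.

Now let $\mc U$ and $\mc U'$ be $r$-closed. Choose $C$ held by $\mc U$
and $C'$ held by $\mc U'$ with $|C\cap C'|$ as large as possible. Suppose
$C\ne C'$, and take $w\in C'\setminus C$ and $w'\in C\setminus C'$. There
are two cases.

Case 1: $|C\setminus C'|\ge t$. Then $\mc U$ holds $C+w-u$ for some
$u\in C\setminus C'$.

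Case 2: $|C\setminus C'|<t$. Then $|C\cap C'|>2t$. For some
$u\in C\cap C'$, the set $\mc U$ holds $C+w-u$ and the set $\mc U'$ holds
$C'+w'-u$.

In both cases the intersection grows by one, a contradiction. Hence
$C=C'$. Since $|\mc K_C|\ge2r$, the sets $\mc U$ and $\mc U'$ intersect.
The graph is $r$-robust.

(Attacks)
For $u\in\Lambda$, let $\mc W_u$ be the set of nodes whose type contains
$u$. The only nodes outside $\mc W_u$ that are heard inside it are the
relays in
\[
 \mc A_u=\bigcup_{C\ni u}\ \bigcup_{w\notin C}\mc B_{C,w,u}.
\]
Every node hears at most one of the sets in this union, so $\mc A_u$ is
$F$-local.

Suppose that $x$ and $x'$ agree on $\mc W_u$. Start from $x$, and let the
nodes of $\mc A_u$ broadcast what they would broadcast in the attack-free
run from $x'$ with the same seed. By induction on time, the nodes of
$\mc W_u$ behave as in that run. Hence $g_\omega(x')\in\mc O(x,\omega)$,
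and
\begin{equation}\label{eq:hide}
 \Pr[g_\omega(x)\ne g_\omega(x')]\le\eps .
\end{equation}

(Initial values)
Regard each $C$ as a set of $m$ edges on the set of nondecreasing
sequences, and fix a representative in each connected component. Let
$y^C$ be the representative of the component of $y$. Define the initial
vector $x(y)$ by giving every node of type $C$ the value $y^C_{m+1}$.

The sequences $y$ and $y^C$ are joined by at most $m$ adjacent steps, so
\[
 y_1\le y^C_{m+1}\le y_{2m+1}\le y_K .
\]
By safety, $\psi(y)=\lfloor g_\omega(x(y))\rfloor$ lies between $y_1$ and
$y_K$. If $u=\{y,y'\}\in\Lambda$, then $y$ and $y'$ have the same
representative for every $C\ni u$. Thus $x(y)$ and $x(y')$ agree on
$\mc W_u$, and \eqref{eq:hide} gives \eqref{eq:adj}.

By Lemma~\ref{lem:double}, $\kappa\ge1/(2\eps)\ge2$. Since $t\le2r/F$,
\[
 \frac{14r}{F}\ge6t+1>2^j(\kappa-1)\ge\frac{2^j}{4\eps}
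 \ge\frac{2^L}{64\eps},
\]
and the theorem follows.
\end{proof}

\begin{myremark}\rm
The sets $\mc A_u$ do not depend on the seed, so the bound also holds
when the malicious nodes must be chosen before the seed is drawn. The
graph is very large, and its size grows with $M$. The theorem identifies
what robustness alone can guarantee. Particular graphs may need less.
\end{myremark}

\section{Protocol for the $F$-total model}\label{S:4}

The attack in Theorem~\ref{thm:2} uses many malicious nodes. If their
total number is at most $F$ and the graph is known, the factor $2^L$ can
be replaced by $O(L^2)$.

\subsection{Protocol 2}

The first ingredient is a set of nodes whose values every node can
collect with few errors.

\begin{lemma}\label{lem:fan}\rm
Every $r$-robust graph with $r\ge2$ has a set $\mc T$ of $r$ nodes with
the following property. For each node $i$, there are paths to $i$, one
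from each node of $\mc T\setminus\{i\}$, that are disjoint except at $i$.
\end{lemma}

\begin{proof}
Let $\partial\mc U$ be the set of nodes outside $\mc U$ that are
neighbors of a node in $\mc U$. Starting from $\mc T=\emptyset$, we add
nodes one at a time while maintaining
\[
 f(\mc U):=|\partial\mc U|-|\mc T\setminus\mc U|\ge0
 \quad\text{for all }\mc U\ne\emptyset .
\]
The function $f$ is submodular, since it differs from the coverage
function $|\mc U\cup\partial\mc U|$ by a modular function.

Suppose $|\mc T|<r$, and call a nonempty set tight if $f$ vanishes on it.
The set $\mc V$ is tight. A tight set has $|\partial\mc U|<r$ and is thus
$r$-closed. Hence any two tight sets intersect, and by submodularity
their intersection is tight. So there is a smallest tight set $\mc U^*$.
If $\mc U^*\subseteq\mc T$, its nodes have at most
$|\mc U^*|-1+|\mc T\setminus\mc U^*|<r$ neighbors, which is impossible.
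Add a node of $\mc U^*\setminus\mc T$ to $\mc T$. This lowers $f$ by one
on the sets that omit the node, and none of them is tight.

Finally, let $\mc C\subseteq\mc V\setminus\{i\}$ meet every path from
$\mc T\setminus\{i\}$ to $i$. Let $\mc U$ consist of $i$ and the nodes
with a path to $i$ that avoids $\mc C$. Then
$|\mc C|\ge|\partial\mc U|\ge|\mc T\setminus\mc U|=|\mc T\setminus\{i\}|$.
Menger's theorem gives the paths.
\end{proof}

The second ingredient is a selection rule for multisets. Two multisets of
equal size are \emph{near} if one arises from the other by replacing at
most $F$ elements. Let $Y^{[l]}$ be $Y$ without its $l$ smallest and $l$
largest elements.

Nearness is preserved when the same function is applied to all elements.
It is also preserved when both multisets lose their smallest element, or
both lose their largest. It suffices to check one replacement: if
$z=\min Z$, deleting the minimum of $Z\cup\{a\}$ leaves
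$(Z\setminus\{z\})\cup\{\max\{a,z\}\}$, in which only one element depends
on $a$.

\begin{lemma}\label{lem:multi}\rm
Let $t\ge1$ and $j\ge0$ be integers, and let $d=2tF$. There is a random
map $\chi_j$ on the multisets of $6d(j+1)$ elements of $[T_j+2]$ with the
following properties. The value $\chi_j(Y)$ is always an integer in the
range of $Y^{[F]}$. For every $X$, with probability at least
$1-7(j+1)/t$, the map is constant on the multisets near $X$.
\end{lemma}

\begin{proof}
For $1\le s\le t$, let $I_s$ be the range of $Y^{[(2s-1)F]}$. If $Y$ is
near $X$, this chain interlaces the ranges $H_s$ of $X^{[2sF]}$,
$0\le s\le t$. Let $\tau,\tau',\tau''$ be independent and uniform on
$\{1,\dots,t\}$, drawn anew for each $j$. Put $\chi_0(Y)=\min I_\tau$,
which fails with probability at most $2/t$.

(Construction)
Let $j\ge1$, and consider only blocks inside $[2T_j]$. The \emph{weight}
of a block is the number of elements of $Y^{[d]}$ in it. The
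\emph{balance} of a block of positive height is the smaller of the
weights of its halves. Set $\sigma=2d+2F\tau'$ and $\sigma'=d+2F\tau''$,
so that $d+2F\le\sigma'<\sigma\le3d$.

Case 1: Some block has balance at least $\sigma$. Output the least center
of a block with balance at least $\sigma'$. Both halves of this block
meet $Y^{[d]}$, so the output is in the range of $Y^{[d]}$.

Case 2: All balances are below $\sigma$. Then no two disjoint blocks both
have weight at least $3d$, since the smallest block containing them would
have balance at least $3d$. Let $W(e)$ be the largest weight of a block
of height $e$. Let $Y'$ be the multiset of heights that has exactly
$\max\{0,W(e)-4d\}$ elements at most $e$, for each $e$. It consists of
$6dj$ elements of $[T_{j-1}+2]$. Put $h=\chi_{j-1}(Y')$.

As $h\ge\min Y'$, exactly one block $D$ of height $h$ has weight above
$4d$. Output $\pick(D,I_\tau)$. The block $D$ meets $I_\tau$, because
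$I_\tau$ contains $Y^{[d]}$. Also, $\max Y'$ is the least height of a
block containing $Y^{[d]}$, so $h\le e(I_\tau)$. By
Lemma~\ref{lem:pick}, the output is in $I_\tau\subseteq I_1$.

(Stability)
Fix $X$, and let $Y$ range over the multisets near $X$. Each weight, each
balance and the largest balance differ from their values for $X$ by at
most $F$. The $t$ possible values of $\sigma$ are $2F$ apart. Thus,
except with probability $1/t$, all $Y$ fall into the same case.

Suppose that this is Case~1. Only blocks with balance at least $d$ for
$X$ can reach $\sigma'$. They are the branching nodes of the tree of
blocks with weight at least $d$ for $X$. That tree has at most $6(j+1)$
leaves, so there are at most $6(j+1)$ such blocks. For each of them, the
comparison with $\sigma'$ depends on $Y$ with probability at most $1/t$.
The failure probability in this case is at most $6(j+1)/t$.

Suppose that it is Case~2. The blocks with weight at least $3d$ for $X$
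are nested. Fix a point of the smallest one, and let $D_e$ be the block
of height $e$ containing that point. A block with weight above $4d$ for
$Y$ has weight at least $3d$ for $X$, so it is one of the $D_e$. Hence
$Y'$ arises from $Y^{[d]}$ by applying the fixed function
$v\mapsto\min\{e:v\in D_e\}$ and deleting the $4d$ smallest elements. It
follows that $Y'$ is near $X'$. By induction, except with probability
$7j/t$, the height $h$ and the block $D=D_h$ are the same for all $Y$.
Lemma~\ref{lem:pick} adds at most $1/t$.

In total, the failure probability is at most
$(1+\max\{6j+6,\,7j+1\})/t\le7(j+1)/t$.
\end{proof}

Let $t=\lceil7(L+1)/\eps\rceil$ and $q=12tF(L+1)$. Fix $q$ nodes of the
set in Lemma~\ref{lem:fan}, together with their paths to every node.
Protocol~2 has three steps.
\begin{enumerate}
\item \emph{(Collection)} During the first $n$ time steps, the initial
values of the $q$ nodes are forwarded along these paths. Node $i$ obtains
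a multiset $Y_i$ of $q$ values, which includes its own if it is one of
the $q$ nodes. Missing or invalid values are read as $0$.
\item \emph{(Selection)} Its state, constant so far, becomes
$\chi_L(Y_i)$.
\item \emph{(MSR update)} From then on, it runs the event-based MSR
iteration.
\end{enumerate}

\begin{theorem}\label{thm:3}\rm
Let $0<\eps<1$. Suppose that the nodes know the graph and their places in
it, and that it is $r$-robust with
\[
 r\ge96\,F(\log^*M+1)^2/\eps .
\]
Under the $F$-total model, Protocol~2 reaches resilient consensus and is
$\eps$-independent.
\end{theorem}

\begin{proof}
Since $t\le8(L+1)/\eps$, we have $2F+1\le q\le r$. Let $X$ be the
multiset of the initial values of the $q$ nodes. For a regular node $i$,
at most $F$ of the paths contain a malicious node. Hence $Y_i$ is near
$X$, and all but at most $F$ of its elements are regular initial values.
The selected value is therefore in $\mc S$, and Lemma~\ref{lem:msr} gives
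resilient consensus. By Lemma~\ref{lem:multi}, with probability at least
$1-\eps$, every regular node selects $\chi_L(X)$ under every attack.
\end{proof}

\subsection{Necessary network size}

A dependence on $M$ remains on every graph, including complete ones.

\begin{theorem}\label{thm:4}\rm
If a graph with $n>F$ nodes has an $\eps$-independent protocol under the
$F$-total model, then
\[
 \eps\ge\frac{\log^*M}{\log^*M+7(\lceil n/F\rceil+1)} .
\]
\end{theorem}

For $\eps\le1/4$, apply this to the complete graph on $2r$ nodes with
$r=r_{\rm tot}>F$. Since $\lceil2r/F\rceil+1\le4r/F$, we get
$r_{\rm tot}\ge FL/(40\eps)$. With Theorem~\ref{thm:3}, this proves
\eqref{eq:tot}. The proof needs a set of values none of which can be
guessed from the others.

\begin{lemma}\label{lem:sep}\rm
Let $B\ge2$ be an integer, $N_1=B$ and $N_{m+1}=(B+1)^{N_m}$. There are a
random $m$-element set $P\subseteq[N_m]$ and a random partition
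$(\Gamma_a)_{a\in P}$ of $[\min P,\max P]$ such that
\[
 \mathbb E\sum_{a\in P}\mu_{P\setminus\{a\}}(\Gamma_a)\le\frac mB
\]
for every family of measures $\mu_Q$ of mass at most one, indexed by the
$(m-1)$-element subsets of $[N_m]$.
\end{lemma}

\begin{proof}
For $m=1$, take $P=\Gamma_a=\{a\}$ with $a$ uniform on $[B]$.

Let $P'$ and $(\Gamma'_z)$ be given for $m$, and write $N=N_m$ and
$z^*=\max P'$. Independently, draw a number $w$ with $N$ digits in base
$B+1$, each uniform on $\{1,\dots,B\}$. Let $\ell(z)$ be $w$ with all
digits after the first $z$ set to zero. Then
$\ell(0)<\dots<\ell(N)=w$. With $J_z=[\ell(z),\ell(z+1)-1]$, set
$P=\ell(P')\cup\{w\}$ and
\[
 \Gamma_{\ell(z)}=\bigcup_{z'\in\Gamma'_z}J_{z'},\qquad
 \Gamma_w=[\ell(z^*+1),w].
\]
Given $w$, apply the induction hypothesis to the measures
$\mu'_Q(\{z\})=\mu_{\ell(Q)\cup\{w\}}(J_z)$. It bounds the expected sum
of the terms with $a\ne w$ by $m/B$.

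Given $P'$ and the first $z^*$ digits of $w$, the set $P\setminus\{w\}$
is fixed. All elements of $\Gamma_w$ share the next digit of $w$, which
is uniform over $B$ values. So the remaining term has expectation at most
$1/B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:4}]
Divide the nodes into $K=\lceil n/F\rceil$ groups of size at most $F$.
For $y\in[M]^K$, let $\psi(y)$ be the attack-free consensus value,
rounded down, when group $s$ starts from $y_s$. Call $y$ \emph{stable}
for a seed if no change of one coordinate changes $\psi(y)$. Each $y$ is
stable with probability at least $1-\eps$. Passing from all zeros to all
ones in $K$ changes gives $\eps\ge1/K$. This proves the theorem for
$L\le7$.

Let $L\ge8$, $m=\lfloor L/2\rfloor\ge4$ and $B=m^2$. In
Lemma~\ref{lem:sep}, we have $2BN_1=2m^4\le T_m$ and
$2BN_{i+1}\le2^{2BN_i}$. Hence $N_m\le T_{2m-1}<M$.

For a set $Q$ of $p$ values, let $\nu_Q^K$ be the distribution on $Q^K$
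that first draws the multiplicities $n_a$ uniformly, subject to
$\sum_an_a=K$, and then draws an ordering uniformly. Explicitly,
\begin{equation}\label{eq:polya}
 \nu_Q^K(y)=\frac{(p-1)!\,\prod_{a\in Q}n_a(y)!}{(K+p-1)!}.
\end{equation}
For $|Q|=m-1$, let $\mu_Q$ be the law of $\psi(y)$ under a random seed
and an independent $y\sim\nu_Q^K$. By Lemma~\ref{lem:sep}, we can fix $P$
and $(\Gamma_a)$ with $\sum_a\mu_{P\setminus\{a\}}(\Gamma_a)\le1/m$.

Draw $y\sim\nu_P^K$. By safety, $\psi(y)\in\Gamma_a$ for a unique
$a\in P$, which we call the color of $y$. If $a$ does not occur in $y$,
then \eqref{eq:polya} gives
\[
 \nu_P^K(y)=\frac{m-1}{K+m-1}\,\nu_{P\setminus\{a\}}^K(y).
\]
So the color fails to occur in $y$ with probability at most
$1/(K+m-1)$.

Now fix the seed, and let $Z$ be the set of stable $y\in P^K$ in which
their own color occurs. Write $y_{-s}$ for $y$ without coordinate $s$.
For $y\in Z$ of color $a$, \eqref{eq:polya} gives
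\[
 \nu_P^K(y)=\frac1{K+m-1}\sum_{s:\,y_s=a}\nu_P^{K-1}(y_{-s}).
\]
Each pair $(s,y_{-s})$ appears for at most one $y\in Z$. Indeed, two such
vectors have the same color by stability, and that color is their $s$th
coordinate. Hence $\nu_P^K(Z)\le K/(K+m-1)$.

Averaging over the seed, we obtain $1-\eps\le(K+1)/(K+m-1)$, that is,
\[
 \eps\ge\frac{m-2}{(m-2)+K+1}.
\]
Since $m-2\ge L/7$, the theorem follows.
\end{proof}

\begin{myremark}\rm
Letting $M\to\infty$ in Theorem~\ref{thm:4} shows that for unrestricted
real initial values, no protocol on a fixed graph is $\eps$-independent
with $\eps<1$. A finite resolution is thus essential. Real values in a
known interval $[0,V]$ can first be rounded to multiples of $c>0$. Both
protocols then apply with $M=\lceil V/c\rceil+1$, and the safety interval
widens by at most $c/2$ at each end.
\end{myremark}

\section{Numerical Example}\label{S:5}

We evaluate Protocol~1 by hand for 16-bit values, $M=2^{16}$. For this
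range it is enough to apply the reduction in Lemma~\ref{lem:chain} once,
and then to use the rule $\min I'_{\tau'}$ on the 17 possible heights.
Take 70 indices for the reduction and a chain of heights of length 187.
Then $K=70+2\cdot187=444$, and Lemma~\ref{lem:pick} bounds the failure
probability by
\[
 \frac1{70}+\frac{16}{187}<0.1 .
\]
By the proof of Theorem~\ref{thm:1}, robustness $888F+1$ suffices.
Without the reduction, the bound of Lemma~\ref{lem:pick} would call for
$K=655{,}350$.

Let $F=1$, and consider the complete graph on 1778 nodes with initial
values $0,1,\dots,1777$. A single false value can change any given order
statistic of these data. The reference sequence is $H_s=[2s,1777-2s]$.
The selected height is $e(I_s)$, where $s=445-\tau'$ is uniform on
$\{258,\dots,444\}$. Table~\ref{tab} lists the results.

\begin{table}[h]
\centering
\caption{Consensus value as a function of the seed}\label{tab}
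\begin{tabular}{|c||c|c|c|}
\hline
Index $s$ & Height & Block & Value\\ \hline
258--376 & 11 & $[0,2047]$ & 1024\\ \hline
378--383 & 9 & $[512,1023]$ & 768\\ \hline
385--440 & 8 & $[768,1023]$ & 896\\ \hline
442--443 & 4 & $[880,895]$ & 888\\ \hline
\end{tabular}
\end{table}

All four centers lie in $H_{70}=[140,1637]$, so the center is selected
for every $\tau$. The attacker can affect the result only when
$e(H_{s-1})\ne e(H_s)$, which happens for $s\in\{377,384,441,444\}$. With
probability $183/187$, every attack leads to the value in the table.

\section{Conclusion}\label{S:6}

For initial values with finitely many levels, a public seed allows the
regular agents to reach, with high probability, a consensus value that no
attack can change. In the $F$-local model, the robustness that guarantees
this is $\Theta(F2^{\log^*M}/\eps)$ for $\eps\le1/4$, and an anonymous
event-based protocol attains it. In the $F$-total model with a known
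graph, the dependence on $\log^*M$ is polynomial.

The gap between the exponents one and two in \eqref{eq:tot} remains open.
We also do not know whether a polynomial dependence is possible in the
$F$-total model when the graph is unknown, or how small the graph in
Theorem~\ref{thm:2} can be made.

\begin{thebibliography}{15}

\bibitem{LeBlanc}
H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram, ``Resilient
asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas
Commun.}, vol.~31, pp.~766--781, 2013.

\bibitem{Vaidya}
N.~H. Vaidya, L.~Tseng, and G.~Liang, ``Iterative approximate Byzantine
consensus in arbitrary directed graphs,'' in \emph{Proc. PODC}, 2012.

\bibitem{WangIshii}
Y.~Wang and H.~Ishii, ``Resilient consensus through event-based
communication,'' arXiv:1811.00691, 2018.

\bibitem{YuanIshii}
L.~Yuan and H.~Ishii, ``Event-triggered approximate Byzantine consensus
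with multi-hop communication,'' arXiv:2204.08883, 2022.

\bibitem{Stolz}
D.~Stolz and R.~Wattenhofer, ``Byzantine agreement with median
validity,'' in \emph{Proc. OPODIS}, 2015.

\bibitem{Sundaram}
S.~Sundaram and C.~N. Hadjicostis, ``Distributed function calculation via
linear iterative strategies in the presence of malicious agents,''
\emph{IEEE Trans. Autom. Control}, vol.~56, 2011.

\bibitem{Lee}
H.~Lee and D.~Panagou, ``Fully Byzantine-resilient multi-agent
reinforcement learning,'' arXiv:2609.25701, 2026.

\bibitem{Goldberg}
A.~V. Goldberg and J.~D. Hartline, ``Competitiveness via consensus,'' in
\emph{Proc. SODA}, 2003.

\bibitem{Impagliazzo}
R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell, ``Reproducibility in
learning,'' in \emph{Proc. STOC}, 2022.

\bibitem{Beimel}
A.~Beimel, K.~Nissim, and U.~Stemmer, ``Private learning and
sanitization: Pure vs.\ approximate differential privacy,'' in
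\emph{Proc. APPROX--RANDOM}, 2013.

\bibitem{Bun}
M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan, ``Differentially private
release and learning of threshold functions,'' in \emph{Proc. FOCS},
2015.

\bibitem{Kaplan}
H.~Kaplan, K.~Ligett, Y.~Mansour, M.~Naor, and U.~Stemmer, ``Privately
learning thresholds: Closing the exponential gap,'' in \emph{Proc. COLT},
2020.

\bibitem{Cohen}
E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer, ``\~Optimal
differentially private learning of thresholds and quasi-concave
optimization,'' arXiv:2211.06387, 2022.

\bibitem{CharronBost}
B.~Charron-Bost and S.~Moran, ``MinMax algorithms for stabilizing
consensus,'' arXiv:1906.09073, 2019.

\bibitem{Mirzakhani}
M.~Mirzakhani and J.~Vondr\'ak, ``Sperner's colorings and optimal
partitioning of the simplex,'' arXiv:1611.08339, 2016.

\end{thebibliography}

\end{document}
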